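# On the induced width of transformed networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal independence allows a large family in a Bayesian network to be replaced by a tree of hidden variables. Rish and Dechter's main structural result says that every ordering of the input variables extends to the transformed network so that the induced width, counted on the input variables only, is at most that of the *unmoralized* input graph. We prove this in a few lines by listing the hidden variables first. A second, independent proof gives the same bound for the ordering they use.

Both proofs assume that moralizing the transformed network joins no two previously nonadjacent input variables. This holds for all temporal transformations and all decomposition networks of causally-independent networks. The original proof makes the same assumption tacitly, and we show that the statement is false without it. For an arbitrary transformation, we determine the smallest attainable width on the input variables exactly.

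## 1 Introduction

Exact inference in Bayesian networks is NP-hard [2], and the cost of variable elimination grows exponentially with the induced width of the moral graph [3]. Since moralization turns each family into a clique, one large family is enough to make this width large. When the parents act on their child independently, the clique can be avoided. Temporal transformation [5] and parent divorcing [7] do so by inserting hidden variables, while the algorithm of Zhang and Poole [10] combines the parents' contributions during elimination.

Rish and Dechter [8] brought these approaches together and asked what the hidden variables do to the induced width. Their general answer is Proposition 4 of [8]:

> For an ordering $o$ of the input variables and a transformed network $T$, some extension of $o$ gives the moralized $T$ an induced width on the input variables that is at most the induced width of the unmoralized input graph along $o$.

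This proposition is our subject. The running-time bounds of [8] come from the usual analysis of elimination, and we do not revisit them. The proposition, by contrast, takes up most of an appendix. Its proof is an induction over three types of edge and two types of eliminated node, with these cases considered in both the basis and the step.

We show that a different extension makes this analysis unnecessary: if the hidden variables are listed first, they have no effect on the edges between input variables. We then treat the extension used in [8], where a single observation about cliques replaces all the cases. Both arguments need the hypothesis, implicit in [8], that moralizing $T$ creates no new adjacency between input variables.

Sections 2 and 3 fix the notation. Sections 4 and 5 give the two proofs, either of which suffices. Section 6 shows that the hypothesis cannot be dropped, Section 7 relates the proofs to earlier work, and Section 8 concludes.

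## 2 Definitions and preliminaries

Consider a belief network on a set $X$ of *input* variables. Its *unmoralized graph* $G$ is obtained by ignoring the directions of the arcs. A *family* consists of a node and its parents, and the *moral graph* of a network joins every two nodes that lie in a common family. For a graph $H$, we write $H[X]$ for the subgraph consisting of the nodes of $X$ and all edges of $H$ between them.

To *eliminate* a graph $H$ along an ordering $o$, process its nodes from last to first, each time joining all earlier neighbors of the current node to one another. The result is the *induced graph* $H^*$. The *induced width* $w_o^*(H)$ is the largest number of earlier neighbors of a node in $H^*$. We use two immediate consequences of this definition.

* **Monotonicity.** If $H$ is a subgraph of $H'$ and their orderings agree, then $H^*$ is a subgraph of $(H')^*$. Indeed, processing a node preserves the inclusion.
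* **Cliques.** A node $v$ and its earlier neighbors in $H^*$ form a clique of $H^*$. Indeed, they are joined when $v$ is processed, and $v$ gains no neighbors afterwards.

## 3 Network transformations

In a causally-independent family, each parent $c_i$ of a variable $x$ produces its own contribution $u_i$, and $x=u_1*\dots*u_m$ for a commutative and associative operator $*$. The product can be evaluated along any binary tree. Only the resulting graph matters here.

**Definition 1:** A *transformed network* $T$ is obtained by replacing, for some variables $x$, the arcs into $x$ by a tree directed towards the root $x$. The leaves of the tree are the original parents of $x$. Its remaining non-root nodes are new, and are called the *hidden variables of $x$*. We denote the moral graph of $T$ by $M$, and call $T$ *fully divorced* if

$$M[X]\subseteq G.$$

An arc of $T$ between input variables is an arc of the input network. Hence $T$ is fully divorced whenever none of its nodes has two input parents. When all families with several parents are transformed, this covers the following constructions.

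1. *Temporal transformations* [5], in which each tree is a chain that takes in one input parent per node.
2. *Decomposition networks* [8], in which each parent $c_i$ enters the tree through its own node $u_i$. The trees may have any shape, including the balanced shape used in parent divorcing.

**Definition 2:** An *extension* of an ordering $o$ of $X$ is an ordering $o'$ of all nodes of $T$ that agrees with $o$ on $X$. Let $M^*$ be the induced graph of $M$ along $o'$. The *input width* of $o'$ is the largest number of earlier neighbors of a node in $M^*[X]$.

This is the quantity bounded in Proposition 4 of [8], as the final sentence of its proof makes explicit.

**Example 1:** Take the network $x_1\to y\leftarrow x_2$ and the ordering $o=(y,x_1,x_2)$, so that $w_o^*(G)=1$. Its temporal transformation is $x_1\to y_1\to y\leftarrow x_2$. The graph $M$ consists of the edge $x_1y_1$ and the triangle on $y,y_1,x_2$. Elimination adds no edge along either $(y_1,y,x_1,x_2)$ or $(y,y_1,x_1,x_2)$. The only edge inside $X$ is $x_2y$, so both extensions have input width 1.

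The next two sections generalize these two extensions.

## 4 Induced width on the input variables

**Theorem 1: [hidden variables first]**
*Let $T$ be any transformed network, and let $o'$ be an extension of $o$ that lists all hidden variables before all input variables. Then the input width of $o'$ equals $w_o^*(M[X])$. In particular, if $T$ is fully divorced, it is at most $w_o^*(G)$.*

**Proof:** Processing a hidden variable adds no edge inside $X$, because all its earlier neighbors are hidden. Processing an input variable adds, inside $X$, exactly the missing edges between its earlier neighbors in $X$. Thus, inside $X$, the elimination of $M$ along $o'$ is step for step the elimination of $M[X]$ along $o$. This gives the equality. If $M[X]\subseteq G$, monotonicity gives $w_o^*(M[X])\le w_o^*(G)$. $\Box$

This completes the proof of the proposition. The extension is also the best possible one.

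**Corollary 1: [optimality]**
*For every transformed network $T$, the minimum input width over all extensions of $o$ is $w_o^*(M[X])$.*

**Proof:** By monotonicity, the induced graph of $M$ along any extension contains the induced graph of $M[X]$ along $o$. Theorem 1 attains this lower bound. $\Box$

Consequently, whenever the conclusion of Proposition 4 of [8] is true for a given $T$ and $o$, whether or not $T$ is fully divorced, the extension of Theorem 1 witnesses it.

## 5 Legal orderings

Algorithm *ci-elim-bel* of [8] requires a *legal* ordering, in which each tree is eliminated from the leaves towards the root. The extension of Theorem 1 is not legal in general. The proposition does not ask for legality, but its original proof provides it, so we recover that as well.

As in [8], let each input variable be followed immediately by its own hidden variables, in any order. Call this a *block extension*. For a decomposition network, listing the hidden variables of each tree breadth-first from the root makes the extension legal. Define the *owner* $\pi(a)$ of a node $a$ to be $x$ if $a$ is the input variable $x$ or a hidden variable of $x$.

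**Theorem 2: [block extensions]**
*Let $T$ be fully divorced. Let $G^*$ be the induced graph of $G$ along $o$, and let $M^*$ be the induced graph of $M$ along a block extension of $o$. Then the ends of every edge of $M^*$ have owners that are equal or adjacent in $G^*$. In particular, $M^*[X]\subseteq G^*$, so the input width is at most $w_o^*(G)$.*

**Proof:** The edges of $M$ have the stated property, since those inside $X$ belong to $G$, and every neighbor of a hidden variable of $x$ is either owned by $x$ or an original parent of $x$.

Suppose that all edges present so far have the property, and that processing a node $c$ joins its earlier neighbors $a$ and $b$. Since the blocks are arranged according to $o$, each of $\pi(a)$ and $\pi(b)$ is either $\pi(c)$ or an earlier neighbor of $\pi(c)$ in $G^*$. These nodes form a clique of $G^*$, so the edge $ab$ has the property too. $\Box$

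Algorithm *ci-elim-bel* eliminates two hidden siblings in one step. They have the same owner, so the argument also applies with the pair in place of $c$.

## 6 Limits of the bound

Proposition 4 of [8] is stated for an arbitrary transformed network. When its proof checks the initial edges, however, it examines only those with a hidden end. It treats edges between input variables as edges of the input network, which is the assumption $M[X]\subseteq G$.

This assumption can fail for parent divorcing if the contributions $u_i$ are summed out in advance, so that two input variables feed one hidden node directly. The conclusion can then fail by an arbitrary amount.

**Example 2: [parent divorcing]**
Let $k\ge4$ be a power of two. Take a chain $x_1\to\dots\to x_{2k}$ and a common child $y$ of all the $x_i$, and let $o=(y,x_1,\dots,x_{2k})$. For $i\ge 2$, the earlier neighbors of $x_i$ in $G$ are $y$ and $x_{i-1}$, which are already adjacent. Hence $w_o^*(G)=2$.

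Divorce the parents of $y$ by a balanced tree in which $x_i$ and $x_{k+i}$ share a child, for $i=1,\dots,k$. Then $M[X]$ contains the chain and the edges $x_ix_{k+i}$. When $x_{k+j}$ is processed, it is adjacent to $x_j,\dots,x_k$. This is clear for $j=k$. For $j\ge2$, processing $x_{k+j}$ passes these neighbors on to $x_{k+j-1}$, which is already adjacent to $x_{j-1}$.

Thus $x_{k+1}$ has at least $k$ earlier neighbors. By Corollary 1, every extension of $o$ has input width at least $k$.

Keeping the nodes $u_i$ in the same tree yields a fully divorced network, to which the bounds of Theorems 1 and 2 apply.

It is also essential to count only input variables. In Example 1, the graph $M$ contains a triangle, so its full induced width is at least 2, while that of $G$ is 1. In particular, the equality of full widths asserted in Proposition 5 of [8] does not hold as printed. Nor can one count the hidden neighbors of input variables. In every extension in Example 1, the node $x_2$ has two earlier neighbors: $y$ and $y_1$ if $y_1$ precedes it, and $y$ and $x_1$ otherwise.

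## 7 Connection with earlier work

The closest work is the appendix of [8], which contains the only previous proof of the proposition that we know of. The block extension and the property of edges in Theorem 2 are taken from there. Our change is to express that property through owners and to derive its preservation from one clique of $G^*$. Theorem 1 needs neither the blocks nor this property.

The graph-theoretic ideas are classical. The two facts of Section 2 are standard in the theory of vertex elimination; see Rose, Tarjan and Lueker [9]. Both theorems could also be deduced from their description of induced edges by paths, but the direct arguments avoid that lemma. Theorem 1 is the graph form of the familiar fact that Gaussian elimination on a leading principal submatrix does not depend on the remaining rows and columns.

Elimination on a graph of blocks has been studied for sparse matrices, for example by Charrier and Roman [1] in the setting of nested dissection. Han, Chen and Darwiche [4] use a related extension for twin networks, in which a variable and its duplicate are eliminated consecutively. Example 2 resembles an observation of Markov and Shi [6]: splitting the nodes of a graph of tree-width 2 in a badly chosen way can make its tree-width arbitrarily large.

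## 8 Conclusion

For fully divorced networks, Rish and Dechter's bound on the input variables follows directly from the definition of elimination, both when the hidden variables are listed first and when they follow their owners. For an arbitrary transformed network, the smallest input width is $w_o^*(M[X])$, which can be far larger than $w_o^*(G)$. As in [8], the running time of inference depends on the full induced width, in which the hidden variables are counted as well.

## References

[1] P. Charrier and J. Roman. Étude de la séparation et de l'élimination sur une famille de graphes quotients déduite d'une méthode de dissections emboîtées. *RAIRO Informatique théorique et applications*, 22(2):245–265, 1988.

[2] G.F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42(2–3):393–405, 1990.

[3] R. Dechter. Bucket elimination: A unifying framework for probabilistic inference. In *Proc. Twelfth Conf. on Uncertainty in Artificial Intelligence*, pages 211–219, 1996.

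[4] Y. Han, Y. Chen, and A. Darwiche. On the complexity of counterfactual reasoning. arXiv:2211.13447, 2022.

[5] D. Heckerman and J. Breese. A new look at causal independence. In *Proc. Tenth Conf. on Uncertainty in Artificial Intelligence*, pages 286–292, 1994.

[6] I. Markov and Y. Shi. Constant-degree graph expansions that preserve treewidth. arXiv:0707.3622, 2007.

[7] K.G. Olesen et al. A MUNIN network for the median nerve: a case study on loops. *Applied Artificial Intelligence*, 3, 1989.

[8] I. Rish and R. Dechter. On the impact of causal independence. Technical report R67, Department of Information and Computer Science, University of California, Irvine, October 1998.

[9] D.J. Rose, R.E. Tarjan, and G.S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5(2):266–283, 1976.

[10] N.L. Zhang and D. Poole. Exploiting causal independence in Bayesian network inference. *Journal of Artificial Intelligence Research*, 5:301–328, 1996.
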